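# Divergent Error Bars in Kernel Analog Forecasting: Sharp Thresholds for Gaussian Kernels and Scalar Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel analog forecasting (KAF) obtains error bars by expanding the squared residual in the eigenfunctions used for the forecast. Alexander and Giannakis proved that the forecasts converge to the conditional expectation, and asserted that the error bars likewise converge to the conditional standard deviation. We show that the second statement is false. We also determine how much of it survives for scalar covariates and fixed-bandwidth Gaussian kernels, when the sample size tends to infinity before the number $\ell$ of eigenfunctions. For covariate densities of Jacobi type with largest endpoint exponent $\gamma>1/2$, and under smoothness assumptions near the endpoints, the error bars converge in measure to the correct limit if and only if the expansion coefficients of the regression function are $o(\ell^{-(2\gamma-1)/4})$. For Morse observables of smooth volume-preserving systems of dimension $D\ge4$, the critical Hölder exponent of the regression function is $(D-3)/4$. On tori of dimension at least six, there are trigonometric polynomial observables whose error bars grow like a power of $\ell$ although the conditional variance is zero. For Gaussian processes and the symmetric Markov kernel, the error bars converge for every bounded function of the future value if and only if the lag correlation has modulus at most $2^{-3/4}$. Clipping the forecast before forming the residual restores convergence.

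## 1. Introduction

A statistical forecast is most useful when it comes with an estimate of its own error. Kernel analog forecasting [1], which descends from Lorenz's method of analogs [2], produces both from one eigendecomposition. It regresses the future response on the leading $\ell$ eigenfunctions of a kernel integral operator, and then regresses the squared residuals on the same functions. Alexander and Giannakis [3, Theorem 14] proved that the first regression converges in mean square to the conditional expectation. In [3, Section 4.3] they state, without a separate proof, that the resulting error bars converge analogously to the conditional standard deviation. The estimator performed well in their experiments and in those of Burov et al. [4]. We know of no earlier proof or counterexample.

Residual-based variance estimation is well understood for local smoothers [5–7]. There, roughness of the mean can slow the convergence of the variance estimate, but errors made in one region stay in that region. A spectral projection is nonlocal. Moreover, the squared error of the forecast is only known to be small in $L^1$, where the projections need not be uniformly bounded.

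Related effects are classical for orthogonal polynomials. Ultraspherical and Hermite series can diverge in $L^p$ [8], and Jacobi series of certain functions outside $L^2$ diverge almost everywhere [9]. A singularity can also cause divergence at a distant focal point [10]. These results concern a fixed function. In KAF the regression function and the conditional variance are bounded, and both expansions converge in $L^2$. What is in question is a nonlinear interaction between the two truncations.

Our main contribution is an asymptotic formula for this interaction (Proposition 4). It shows that the forecast error at the most extreme values of the covariate, which is negligible in mean square, is transmitted to the error bars throughout the range. The formula yields:

- a necessary and sufficient condition for convergence, for densities of Jacobi type and regression functions that are smooth near the endpoints (Theorem 6);
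- the critical Hölder exponent $(D-3)/4$ for Morse observables of volume-preserving systems of dimension $D\geq4$, and in particular convergence for smooth responses in that setting (Theorem 9);
- a counterexample with trigonometric polynomial observables of a torus rotation, which satisfies all the hypotheses of [3] (Theorem 10).

A separate calculation treats Gaussian processes with the symmetric Markov kernel, a case outside the compactness assumptions of [3]. There the error bars can grow exponentially as soon as the lag correlation exceeds $2^{-3/4}\approx0.595$ (Theorem 11). All of these results concern scalar covariates and Gaussian kernels of fixed bandwidth.

Section 2 defines the estimator and recalls the facts we need about orthogonal polynomials. Section 3 contains the error analysis. Section 4 treats ridge regression, non-symmetric kernels, and a consistent modification of the estimator. Section 5 gives the three applications, and Section 6 concludes. Two lemmas are proved in Appendix A.

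## 2. Error estimates in kernel analog forecasting

### 2.1. Mathematical background

*Dynamical framework.* Let $\Phi^t$ preserve a probability measure $\mu$ on $\Omega$, and let $U^\tau Y=Y\circ\Phi^\tau$. The covariate $X$ and the response $Y$ are real-valued, and $Y$ is bounded. Write $\nu$ for the law of $X$ and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\nu)$. For a fixed lead time $\tau$, define the regression function $Z$ and the conditional variance $W$ by
$$Z\circ X=\mathbb E[U^\tau Y\mid X],\qquad W\circ X=\operatorname{var}[U^\tau Y\mid X].$$

*Kernels.* Fix $\kappa>0$. We use the Gaussian kernel $k(x,y)=e^{-\kappa(x-y)^2/2}$ or its symmetric Markov normalization [3, 11],
$$\tilde k(x,y)=\int\frac{k(x,z)k(z,y)}{u(x)\tilde u(z)u(y)}\,d\nu(z),\qquad u=\int k(\cdot,y)\,d\nu(y),\quad \tilde u=\int\frac{k(\cdot,y)}{u(y)}\,d\nu(y).$$
Unless stated otherwise, results hold for both kernels and every $\kappa$. An affine change of $X$ only changes $\kappa$.

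Let $G$ be the corresponding integral operator on $L^2(\nu)$, with eigenvalues $\lambda_0\ge\lambda_1\ge\dots>0$ and orthonormal eigenbasis $\phi_0,\phi_1,\dots$. Let $P_\ell$ be the projection onto the first $\ell$ eigenfunctions, and put $\alpha_n=\langle Z,\phi_n\rangle$.

*Error bars.* The ideal target function is $f_\ell=P_\ell Z$. Its error $r_\ell=Z-f_\ell$ tends to zero in $L^2(\nu)$. The regression function of the squared residual $|U^\tau Y-f_\ell\circ X|^2$ is $W+r_\ell^2$. The variance estimate and the error bar of [3] are therefore
$$s_\ell=P_\ell W+b_\ell,\qquad \varepsilon_\ell=|s_\ell|^{1/2},\qquad\text{where } b_\ell=P_\ell(r_\ell^2).\tag{1}$$
Since $P_\ell W\to W$ in $L^2(\nu)$, everything depends on the bias $b_\ell$.

Suppose, as in [3, Section 3.2], that $\Phi^t,X,Y$ are continuous and that the training orbit equidistributes in a compact set. If $\lambda_{\ell-1}>\lambda_\ell$, the empirical eigenspaces and target functions converge uniformly as the sample grows [3, Lemma 12 and Theorem 14]. So do the squared residuals and their expansions. Thus $\varepsilon_\ell$ is the large-data limit of the computed error bar. In our setting the gap condition holds for all large $\ell$.

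*Notation.* Convergence in measure refers to $\nu$. Functions $g_\ell$ have *order $T_\ell$ in measure* if
$$\lim_{R\to\infty}\liminf_{\ell\to\infty}\nu\{T_\ell/R\le|g_\ell|\le RT_\ell\}=1.$$
Constants $c,C>0$, and those implicit in $\asymp$, do not depend on the indices. Smooth means $C^\infty$.

### 2.2. Covariate distributions

**Definition 1 (Jacobi type).** The law $\nu$ is of *Jacobi type* if, after an affine change of variable, it has a density
$$\nu'(x)=(1-x)^{\gamma_+}(1+x)^{\gamma_-}h(x),\qquad -1<x<1,$$
with the following properties. The exponents satisfy $\gamma:=\gamma_+>1/2$ and $-1<\gamma_-\le\gamma$. The function $h$ is positive and Hölder continuous on $[-1,1]$. It is also smooth near each *thin* endpoint, meaning each endpoint whose exponent exceeds $-1/2$. We set
$$\sigma_*=(2\gamma-1)/4.$$

Assume through Section 4.1 that $\nu$ is of Jacobi type. Put $m(x)=e^{-\kappa x^2/2}$ for the kernel $k$, and $m(x)=e^{-\kappa x^2/2}/u(x)$ for $\tilde k$. In both cases $m$ is positive and real-analytic on $\mathbb R$. Let $p_n$ be the orthonormal polynomials of $w=m^2\nu$, with positive leading coefficients. Then $e_n=mp_n$ is an orthonormal basis of $L^2(\nu)$. We use three published facts.

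**(a)** (Szegő theory [12, Chapter XII], [13, Chapter 3].) In the recurrence $xp_n=a_{n+1}p_{n+1}+a_n'p_n+a_np_{n-1}$, we have $a_n\to1/2$ and $a_n'\to0$. For $|\zeta|=2$, we have $|p_n((\zeta+\zeta^{-1})/2)|\le C2^n$. There is a measurable function $\chi$ such that
$$\sqrt{\nu'(\cos\theta)\sin\theta}\;e_n(\cos\theta)-\sqrt{2/\pi}\cos(n\theta+\chi(\theta))\to0\quad\text{in }L^2(0,\pi).$$

**(b)** (Badkov [14].) On $[-1,1]$, we have $|e_n|\le CE_n$, where
$$E_n(x)=\prod_\pm\Big(\sqrt{1\mp x}+\frac1{n+1}\Big)^{-\gamma_\pm-1/2}.$$

**(c)** (Nevai [15, Chapter 9].) We have $|p_n(\pm1)|\asymp n^{\gamma_\pm+1/2}$. The $i$-th smallest zero $x_{i,n}$ of $p_n$ satisfies $1+x_{i,n}\asymp i^2/n^2$.

We also need a Mehler–Heine formula, proved in Appendix A.1. Let $\mathcal J(\xi)=\Gamma(\gamma+1)(2/\xi)^\gamma J_\gamma(\xi)$, where $J_\gamma$ is the Bessel function.

**Lemma 2.** *We have $e_\ell(1)/e_{\ell-1}(1)\to1$. For $n\in\{\ell-1,\ell\}$, uniformly for bounded $\xi\ge0$,*
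$$e_n\big(1-\xi^2/(2\ell^2)\big)=e_n(1)\mathcal J(\xi)+o(\ell^{\gamma+1/2}).$$

## 3. Error analysis and convergence

### 3.1. Kernel eigenfunctions and orthogonal polynomials

Eigenvectors of a fixed smooth kernel matrix approach discrete orthogonal polynomials as the bandwidth tends to infinity [16]. We need a counterpart at fixed bandwidth and large index. Let $Q_\ell$ be the projection onto $e_0,\dots,e_{\ell-1}$.

**Lemma 3.** *The eigenvalues satisfy $\lambda_{n+1}/\lambda_n\le C/(n+1)$. With suitable signs for the $\phi_n$, for every $K>1$,*
$$|\langle\phi_n,e_j\rangle-\delta_{nj}|\le C_K(1+n)^{-1/2}K^{-|n-j|},\tag{2}$$
$$|\langle e_i,(P_\ell-Q_\ell)e_j\rangle|\le C_K\,\ell^{-1/2}K^{-|i-\ell|-|j-\ell|}.\tag{3}$$

The proof is in Appendix A.2. Since $E_j\le(1+|j-\ell|)^CE_\ell$, estimate (3) and the Christoffel–Darboux formula show that the integral kernel of $P_\ell$ is
$$P_\ell(x,y)=a_\ell\frac{e_\ell(x)e_{\ell-1}(y)-e_{\ell-1}(x)e_\ell(y)}{x-y}+O\big(\ell^{-1/2}E_\ell(x)E_\ell(y)\big).\tag{4}$$
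Similarly, (2) and (c) give $\phi_n(1)\asymp n^{\gamma+1/2}$ for large $n$.

### 3.2. Bias of the variance estimate

*Reduction to the endpoints.* Fix a compact interval $J\subset(-1,1)$. Let $I$ be a union of short closed intervals $I_\pm$, one at each thin endpoint, disjoint from $J$.

Outside $I$, the functions $E_\ell$ are uniformly bounded. By (4), the restriction of $P_\ell(r_\ell^2 1_{I^c})$ to $J$ is, up to a uniformly vanishing term, a bounded combination of Hilbert transforms of two functions. Their Lebesgue $L^1$ norms are $O(\|r_\ell\|^2)$. The weak $(1,1)$ inequality for the Hilbert transform gives
$$P_\ell(r_\ell^21_{I^c})\to0\quad\text{in measure on }J.\tag{5}$$
For the remaining part, (4) and direct integration give
$$\sup_J|P_\ell(r_\ell^21_{I_\pm})|\le C\int_{I_\pm}r_\ell^2E_\ell\,d\nu,\qquad \int_{I_\pm}E_\ell^3\,d\nu\le C(\ell^{\gamma_\pm-1/2}+\log\ell).\tag{6}$$

*The forecast error near an endpoint.* Now suppose that $Z$ is smooth near the thin endpoints, and choose $I$ inside the region of smoothness. Fix $L>2\sigma_*+2$ and put
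$$M_\ell=\ell^{-L}+\sum_j|\alpha_j|(1+|j-\ell|)^{-L}.$$
By (2), replacing $\alpha_j$ by $\langle Z,e_j\rangle$ changes $M_\ell$ by at most a constant factor.

Let $F=Z/m$ and
$$c_n(x)=\int\frac{F(x)-F(y)}{x-y}\,p_n(y)\,dw(y).$$
We claim that $|c_n|+|c_n'|\le CM_\ell$ on $I$ for $n\in\{\ell-1,\ell\}$. Write $F=F_1+F_2$, where $F_1$ is smooth and $F_2$ vanishes near $I$. By Jackson's theorem [17], the contribution of $F_1$ decays faster than any power of $n$, as do the coefficients of $F_1$. The contribution of $F_2$ is $\int F_2g_xp_n\,dw$, where $g_x(y)$ is jointly smooth and equals $1/(y-x)$ on the support of $F_2$. For $j\ne n$, the product $p_jp_n$ is orthogonal to polynomials of degree less than $|j-n|$. Hence
$$\Big|\int g_xp_jp_n\,dw\Big|\le C(1+|j-n|)^{-L},$$
and the same holds for $\partial_xg_x$. Expanding $F_2$ in the $p_j$ proves the claim.

The Christoffel–Darboux formula and (3) give, on $I$,
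$$r_\ell=a_\ell(e_\ell c_{\ell-1}-e_{\ell-1}c_\ell)+O(\ell^{-1/2}M_\ell E_\ell).\tag{7}$$
Together with Lemma 2, this yields
$$|r_\ell|\le CM_\ell E_\ell\ \text{ on }I,\qquad r_\ell\big(1-\xi^2/(2\ell^2)\big)=r_\ell(1)\mathcal J(\xi)+o(M_\ell\ell^{\gamma+1/2}),\tag{8}$$
the latter uniformly for bounded $\xi$.

*The endpoint contribution.* For $x\in J$, substitute $y=1-\xi^2/(2\ell^2)$ in $\int_{I_+}P_\ell(x,y)r_\ell(y)^2\,d\nu(y)$. For bounded $\xi$,
$$d\nu(y)=(c+o(1))\,\ell^{-2\gamma-2}\xi^{2\gamma+1}d\xi,$$
and (4) and Lemma 2 give
$$P_\ell(x,y)=e_\ell(1)\mathcal J(\xi)\frac{e_{\ell-1}(x)-e_\ell(x)}{2(1-x)}+o(\ell^{\gamma+1/2}).$$
By (8), the integrand is bounded by $C\ell^{2\sigma_*}M_\ell^2(1+\xi)^{-\gamma-1/2}$, which is integrable because $\gamma>1/2$. Uniformly on $J$, the integral therefore equals
$$c\,\ell^{-2\gamma-2}e_\ell(1)r_\ell(1)^2\,\frac{e_{\ell-1}(x)-e_\ell(x)}{2(1-x)}\int_0^\infty\mathcal J(\xi)^3\xi^{2\gamma+1}d\xi+o(\ell^{2\sigma_*}M_\ell^2).$$
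The last integral is positive, by Sonine's formula [18, §13.46]:
$$\int_0^\infty J_\gamma(\xi)^3\xi^{1-\gamma}d\xi=\frac{2^{\gamma-1}(\sqrt3/4)^{2\gamma-1}}{\sqrt\pi\,\Gamma(\gamma+1/2)}.$$

If $\gamma_-=\gamma$, the left endpoint is treated by reflection. If it is thin and $\gamma_-<\gamma$, it contributes $o(\ell^{2\sigma_*}M_\ell^2)$, by (6) and (8). Since $J$ was arbitrary, we have proved the following.

**Proposition 4.** *Let $\nu$ be of Jacobi type, and let $Z$ be smooth near the thin endpoints. There are numbers $B_\ell^\pm$ with*
$$|B_\ell^\pm|\le C\ell^{2\sigma_*}M_\ell^2,\qquad |B_\ell^+|\asymp\ell^{-\gamma-3/2}r_\ell(1)^2,$$
*such that, with $o(1)$ understood in measure,*
$$b_\ell=B_\ell^+\frac{e_{\ell-1}-e_\ell}{1-x}+B_\ell^-\frac{e_{\ell-1}+e_\ell}{1+x}+(1+\ell^{2\sigma_*}M_\ell^2)\,o(1).$$

The two leading terms oscillate across the whole interval, and they cannot cancel.

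**Lemma 5.** *In the setting of Proposition 4, suppose that along some sequence $\ell\to\infty$,*
$$|r_\ell(1)|\ge c\ell^{\gamma+1/2}M_\ell\qquad\text{and}\qquad T_\ell:=\ell^{2\sigma_*}M_\ell^2\ge c.$$
*Then $\varepsilon_\ell$ does not converge to $\sqrt W$ in measure. If $T_\ell\to\infty$, then $\varepsilon_\ell$ has order $T_\ell^{1/2}$ in measure along the sequence.*

*Proof.* Every subsequence has a further subsequence on which $B_\ell^\pm/T_\ell\to B^\pm$, with $B^+\ne0$. Put $x=\cos\theta$ and $\psi=(\ell-\frac12)\theta+\chi(\theta)$. By (a), in measure,
$$\frac{b_\ell}{T_\ell}=\sqrt{\frac{2}{\pi\nu'(x)\sin\theta}}\left(\frac{B^+\sin\psi}{\sin(\theta/2)}+\frac{B^-\cos\psi}{\cos(\theta/2)}\right)+o(1).$$
By the Riemann–Lebesgue lemma, $\psi$ modulo $2\pi$ is asymptotically uniform and independent of any fixed measurable function of $\theta$. So $(W,b_\ell/T_\ell)$ converges in distribution to $(W,R\cos\Theta)$. Here $R$ is a positive function of $\theta$, and $\Theta$ is an independent uniform angle. Given $\theta$, the second coordinate has no atoms. Both assertions now follow from (1). ∎

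### 3.3. A criterion for convergence

**Theorem 6.** *Let $\nu$ be of Jacobi type, and let $Z$ be smooth near the thin endpoints.*

1. *The error bars $\varepsilon_\ell$ converge to $\sqrt W$ in measure if and only if $\alpha_n=o(n^{-\sigma_*})$.*
2. *If $n^{\sigma_*}\alpha_n$ is unbounded, then $\varepsilon_\ell\to\infty$ in measure along a subsequence. In particular, $\limsup_\ell\varepsilon_\ell=\infty$ almost everywhere.*

*Proof.* If $\alpha_n=o(n^{-\sigma_*})$, then $M_\ell=o(\ell^{-\sigma_*})$, and Proposition 4 gives $b_\ell\to0$ in measure.

Otherwise, put $t_j=(1+j)^{\sigma_*}|\alpha_j|$, and let $n\to\infty$ along a sequence with $t_n\ge c$. In case 2, choose it so that $t_n\to\infty$. For each such $n$, let $N$ maximize $t_j(1+|j-n|)^{-\sigma_*-1}$ over $j$. The maximum exists because the $\alpha_j$ are bounded. Then $t_N\ge t_n(1+|N-n|)^{\sigma_*+1}$, so $t_N\ge t_n$ and $N\to\infty$.

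Maximality also gives $t_j\le t_N(1+|j-N|)^{\sigma_*+1}$ for all $j$. Hence
$$|\alpha_j|\le|\alpha_N|(1+|j-N|)^{2\sigma_*+1},$$
and $M_N\asymp M_{N+1}\asymp|\alpha_N|$. Since
$$|r_N(1)-r_{N+1}(1)|=|\alpha_N\phi_N(1)|\asymp|\alpha_N|N^{\gamma+1/2},$$
one of $\ell=N$ and $\ell=N+1$ satisfies the hypotheses of Lemma 5, with $T_\ell\asymp t_N^2$. ∎

### 3.4. Critical smoothness

The next result does not assume additional smoothness of $Z$ at the endpoints.

**Theorem 7.** *Let $\nu$ be of Jacobi type with $\gamma_-\ge1/2$.*

1. *If $Z\in C^\beta[-1,1]$ with $\beta>\sigma_*$, then $\varepsilon_\ell\to\sqrt W$ in measure.*
2. *If $0<\beta<\sigma_*$, there is $Z\in C^\beta[-1,1]$ for which $\varepsilon_\ell\to\infty$ in measure along a subsequence.*

*Proof.* (1) Here $E_j\le E_\ell$ for $j\le\ell$, and $E_\ell\ge c$. From (3) and (4),
$$|P_\ell(x,y)|\le CE_\ell(x)E_\ell(y)\min(\ell,|x-y|^{-1}).$$
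Since $E_\ell\nu'\le C$, it follows that $\int|P_\ell(x,y)|\,d\nu(y)\le CE_\ell(x)\log\ell$.

Jackson's theorem gives a polynomial $q$ of degree at most $\ell/2$ with $\|Z-mq\|_\infty\le C\ell^{-\beta}$. By (3), the function $(I-P_\ell)(mq)=(Q_\ell-P_\ell)(mq)$ is $O(2^{-\ell}E_\ell)$. Thus $|r_\ell|\le C\ell^{-\beta}E_\ell\log\ell$. The endpoint terms in (6) are then $O(\ell^{2\sigma_*-2\beta}\log^2\ell)$, and (5) completes the proof.

(2) Consider the Banach space of $C^\beta$ functions supported in $[-\frac12,\frac12]$. Choose a smooth complex function $\eta$, supported in $(\pi/3,2\pi/3)$, with
$$\operatorname{Re}\int\eta\,e^{-i\chi}\sqrt{\nu'(\cos\theta)\sin\theta}\,d\theta\ne0.$$
The functions $Z_n(\cos\theta)=n^{-\beta}\operatorname{Re}(\eta(\theta)e^{in\theta})$ are bounded in this space. By (a) and (2), $n^\beta\langle Z_n,\phi_n\rangle$ has a nonzero limit. The functionals $Z\mapsto n^{\sigma_*}\langle Z,\phi_n\rangle$ therefore have unbounded norms. The Banach–Steinhaus theorem gives a $Z$ to which Theorem 6(2) applies. ∎

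## 4. Extensions

### 4.1. Ridge regression and non-symmetric kernels

Kernel ridge regression replaces $P_\ell$ by $G(G+\eta)^{-1}$. Take $\eta_\ell=(\lambda_{\ell-1}\lambda_\ell)^{1/2}$. By Lemma 3,
$$\Big|\frac{\lambda_n}{\lambda_n+\eta_\ell}-1_{n<\ell}\Big|\le C_K\ell^{-1/2}K^{-|n-\ell|}.$$
So $G(G+\eta_\ell)^{-1}$ also satisfies (3). Section 3.2 used only (3) and $\|r_\ell\|\to0$ as properties of the regression operator. Proposition 4 and Lemma 5 therefore hold when both regressions use the ridge parameter $\eta_\ell$.

The diffusion maps kernel [19] has the form $k(x,y)/(q(x)u(y)^a)$, where $q$ makes it Markov. Its integral operator coincides with that of the symmetric kernel $k(x,y)/(q(x)q(y))$ on $L^2(qu^{-a}\nu)$. The truncated expansion of [3, Section 4.2] is the orthogonal projection in this space. The weighted measure is again of Jacobi type, with the same exponents. Section 3 therefore applies to it, with $m=e^{-\kappa x^2/2}/q$.

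### 4.2. Clipped residuals

The divergence can be removed at no computational cost. Let $\bar f_\ell$ be $f_\ell$ clipped to an interval of length $A$ that contains the values of $Y$. Let $\bar s_\ell$ be the variance estimate formed from $|U^\tau Y-\bar f_\ell\circ X|^2$.

**Proposition 8.** *For any covariate space and any symmetric kernel whose integral operator is compact and strictly positive,*
$$\|\bar s_\ell-W\|_{L^2(\nu)}\le\|(I-P_\ell)W\|_{L^2(\nu)}+A\|r_\ell\|_{L^2(\nu)}\to0.$$

*Proof.* We have $\bar s_\ell=P_\ell W+P_\ell((Z-\bar f_\ell)^2)$ and $(Z-\bar f_\ell)^2\le A|r_\ell|$. ∎

The same clipping is applied in [3] to probability forecasts, to keep them in $[0,1]$. It is not part of the variance estimator defined there.

## 5. Applications

### 5.1. Morse observables

The exponent $\gamma$ reflects the dimension of the unobserved state.

**Theorem 9.** *Let $\Omega$ be a closed connected smooth manifold of dimension $D\ge4$. Let $\Phi^\tau$ be a diffeomorphism preserving a measure $\mu$ with smooth positive density, and let $X$ be a Morse function.*

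1. *If $Z\in C^\beta$ with $\beta>(D-3)/4$, then $\varepsilon_\ell\to\sqrt W$ in measure. This holds in particular when $Y$ is smooth.*
2. *For every $0<\beta<(D-3)/4$ there is $Y\in C^\beta(\Omega)$, with $Z\in C^\beta$ and $W=0$, for which $\varepsilon_\ell\to\infty$ in measure along a subsequence.*
3. *Let $\min X<x_0<\max X$. The same divergence occurs for $U^\tau Y=1_{\{X>x_0\}}$ if $D\ge8$, and for $U^\tau Y=\max(X-x_0,0)$ if $D\ge12$.*

*Proof.* For smooth $g$, let $\nu_g'$ be the density of the image of $g\mu$ under $X$. By stationary phase, its Fourier transform is $O(|\xi|^{-D/2})$. Hence $\nu_g'\in C^\beta$ for all $\beta<D/2-1$.

At distance $\delta$ from an extreme value of $X$, the Morse lemma expresses $\nu_g'$ as $\delta^{D/2-1}$ times a sum of spherical means of smooth functions at radius $\sqrt\delta$. These means are smooth in $\delta$, and positive when $g=1$. Every interior level of $X$ contains a regular point, because a finite set cannot disconnect $\Omega$. Thus $\nu_1'>0$ in the interior.

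It follows that $\nu$ is of Jacobi type with $\gamma_\pm=D/2-1$, so $\sigma_*=(D-3)/4$. For smooth $Y$, the function $Z=\nu'_{U^\tau Y}/\nu_1'$ lies in $C^\beta$ for all $\beta<D/2-1$, a bound that exceeds $\sigma_*$. Parts 1 and 2 follow from Theorem 7, with $Y=Z\circ X\circ(\Phi^\tau)^{-1}$ in part 2.

For part 3, suppose that $\alpha_n=O(n^{-\sigma_*})$. By (2), polynomials of degree $\ell$ then approximate $Z/m$ in $L^2(w)$ at the rate $\ell^{1/2-\sigma_*}$. Bernstein's inverse theorem [17] gives $Z\in H^\beta_{\rm loc}$ for all $\beta<(D-5)/4$. But a step is not in $H^{1/2}_{\rm loc}$, and a ramp is not in $H^{3/2}_{\rm loc}$. So Theorem 6(2) applies in the stated dimensions. ∎

### 5.2. Torus rotation

If $X$ is not Morse, even polynomial observables can fail, and they can do so for all large $\ell$. On $\mathbb T^D$, let
$$V(\theta)=\frac{1-\cos\theta_1}{2}\,\Lambda(\theta),\qquad \Lambda(\theta)=\frac34+\frac1{4(D-1)}\sum_{j=2}^D\cos\theta_j.$$

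**Theorem 10.** *Let $D\ge6$ and $d\ge11$ be integers. Let $\mu$ be normalized Lebesgue measure on $\mathbb T^D$, and let $X=V^d$. Suppose that $U^\tau Y$ is real-analytic. Then $f(v)=\mathbb E[U^\tau Y\mid V=v]$ is analytic at $v=0$. If $f'(0)\ne0$, then along the full sequence $\varepsilon_\ell$ has order*
$$\ell^{\frac{D-5}{4}-\frac5{2d}}$$
*in measure, and this order tends to infinity.*

Consider a linear flow $\Phi^t(\theta)=\theta+t\omega$ whose sampling map is ergodic. All the assumptions of [3, Theorem 14] hold. Two choices of response are instructive.

- Let $Y=\cos\theta_1$. The symmetry $\theta_1\mapsto-\theta_1$ gives $f(v)=\cos(\omega_1\tau)\,(1-2v\,\mathbb E[\Lambda^{-1}\mid V=v])$. The error bars diverge at every lead time with $\cos(\omega_1\tau)\ne0$.
- Let $Y=V\circ\Phi^{-\tau}$. Then $U^\tau Y=X^{1/d}$ and $W=0$. The forecasts converge to the truth in mean square while their error bars diverge.

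*Proof of Theorem 10.*

*Step 1: the density.* For analytic $g$ and $0<v<1/2$, the image of $g\mu$ under $V$ has density
$$\int_{\mathbb T^{D-1}}\frac{g_{\rm ev}}{\pi\sqrt{v(\Lambda-v)}}\,d\theta'.$$
Here $d\theta'$ is normalized, and $g_{\rm ev}$ is the even part of $g$ in $\theta_1$, evaluated where $\sin^2(\theta_1/2)=v/\Lambda$. This density is $v^{-1/2}$ times a function analytic at $0$. Hence $f$ is analytic at $0$.

All critical points of $V$ in $\{V>0\}$ are nondegenerate, so the first two paragraphs of the proof of Theorem 9 apply there. In particular, $f$ is $C^1$ on $(0,1]$ and smooth near $1$. In the variable $x=2X-1$, the law $\nu$ is of Jacobi type with
$$\gamma=D/2-1,\qquad \gamma_-=1/(2d)-1.$$
Only the right endpoint is thin, and $Z$ is smooth near it.

*Step 2: the singularity.* The function $F(x)=f(((1+x)/2)^{1/d})/m(x)$ extends analytically to a disc around $-1$, slit along $x\le-1$. Put
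$$\varphi(t)=\pi^{-1}\operatorname{Im}F(-1-t+i0).$$
Since $f'(0)\ne0$, the function $\varphi$ has constant sign and $|\varphi(t)|\asymp t^{1/d}$ on some interval $(0,t_0]$. The function
$$S(x)=-\int_0^{t_0}\frac{\varphi(t)}{x+1+t}\,dt$$
has the same jump across the slit and is bounded near $-1$. So $F-S$ is analytic at $-1$, Lipschitz on $[-1,1]$, and smooth near $1$. By Jackson's theorem, it contributes $O(1/n)$ to both $\langle Z,e_n\rangle$ and $c_n(1)$. With $q_n(t)=\int p_n(y)(y+1+t)^{-1}dw(y)$, we obtain
$$\langle Z,e_n\rangle=-\int_0^{t_0}\varphi q_n\,dt+O(1/n),\qquad c_n(1)=\int_0^{t_0}\frac{\varphi q_n}{2+t}\,dt+O(1/n).\tag{9}$$

*Step 3: the size of $q_n$.* Write $z=-1-t$. Factoring $p_n$ over its zeros and using (c) gives
$$c\,n^{\gamma_-+1/2}(1+n^2t)\le|p_n(z)|\le Cn^{\gamma_-+1/2}e^{Cn^2t}.\tag{10}$$
By orthogonality,
$$p_n(z)q_n(t)=\int\frac{p_n(y)^2}{y-z}\,dw(y)>0,$$
so $q_n$ has sign $(-1)^n$. By (b), the measure $p_n^2\,dw$ gives mass $O(1/n)$ to $[-1,-1+n^{-2}]$, and has density $O((1-y^2)^{-1/2})$ elsewhere. Therefore
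$$|q_n(t)|\le Cn^{-\gamma_--1/2}\,\frac{t^{-1/2}+(nt)^{-1}}{1+n^2t}.$$

For a lower bound, integrate the Christoffel–Darboux formula to get
$$\frac{q_j(t)}{p_j(z)}-\frac{q_{j+1}(t)}{p_{j+1}(z)}=\frac1{a_{j+1}|p_j(z)p_{j+1}(z)|}.$$
Summing over $n\le j\le2n$ and using (10) gives $|q_n(t)|\ge cn^{1/2-\gamma_-}$ for $t\le n^{-2}$. The two bounds yield
$$\int_0^{t_0}t^{1/d}|q_n(t)|\,dt\asymp n^{-\sigma},\qquad \sigma=\gamma_-+\frac32+\frac2d=\frac12+\frac5{2d}<1.$$

*Step 4: conclusion.* By (9), $M_\ell=O(\ell^{-\sigma})$. Also, for large $n$, the numbers $c_n(1)$ alternate in sign and satisfy $|c_n(1)|\asymp n^{-\sigma}$. The two main terms of (7) therefore have the same sign at $x=1$, so
$$|r_\ell(1)|\asymp\ell^{\gamma+1/2-\sigma}.$$
By (8), $M_\ell\asymp\ell^{-\sigma}$. Lemma 5 now applies to the full sequence, with $T_\ell^{1/2}\asymp\ell^{\sigma_*-\sigma}$. This is the stated order. ∎

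By Section 4.1, the same proof covers diffusion maps kernels, and ridge regression with the parameters $\eta_\ell$.

### 5.3. Gaussian processes

Gaussian tails make the divergence exponential. Since $\nu$ is no longer compactly supported, the following statement concerns the ideal quantities in (1).

**Theorem 11.** *Let $X$ and $U^\tau X$ be jointly Gaussian and standardized, with correlation $\rho$. Let $Y=g(X)$ with $g$ bounded, and use the symmetric Markov kernel $\tilde k$ with any bandwidth.*

1. *If $|\rho|\le2^{-3/4}$, then $s_\ell\to W$ in $L^2(\nu)$.*
2. *If $|\rho|>2^{-3/4}$ and $g=\operatorname{sign}$, then $\varepsilon_\ell$ has order $\ell^{-5/4}(2^{3/4}|\rho|)^\ell$ in measure.*

For the Ornstein–Uhlenbeck process with $\rho=e^{-\tau}$, the error bars for the sign of the anomaly thus diverge exactly when $\tau<\frac34\log2$. The discontinuity of $g$ is not the cause. For the bounded analytic response $g(x)=\operatorname{erf}(ax/\sqrt{2-2a^2})$ with $0<a<1$, the proof below applies with $\rho$ replaced by $a\rho$.

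*Proof.* The integrals defining $\tilde k$ are convergent Gaussian integrals. Thus $\tilde k(x,y)\,d\nu(x)d\nu(y)$ is a centered Gaussian law with standard marginals and correlation in $(0,1)$. By Mehler's formula, $\phi_n$ is the orthonormal Hermite polynomial of degree $n$. Moreover, $\alpha_n=\rho^n\langle g,\phi_n\rangle$.

The Hermite product formula reads
$$\langle\phi_n\phi_{n'},\phi_j\rangle=\left[\binom n{i}\binom{n'}{j-i}\binom j{i}\right]^{1/2},\qquad i=\frac{j+n-n'}2,$$
when $n+n'+j$ is even. Otherwise the left side is zero. Stirling's formula therefore gives
$$\langle\phi_n\phi_{n'},\phi_j\rangle=D_nD_{n'}D_j\,\vartheta_{nn'j},\qquad D_n=2^{n/2}(1+n)^{-1/4},\tag{11}$$
with $0\le\vartheta_{nn'j}\le C$. Furthermore, $\vartheta_{nn'j}\to\vartheta_\infty>0$ when the indices tend to infinity with bounded differences and even sum.

(1) Here $\sqrt2|\rho|<1$, and $\langle g,\phi_n\rangle\to0$. By (11),
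$$\|b_\ell\|\le C2^{\ell/2}\Big(\sum_{n\ge\ell}2^{n/2}|\alpha_n|\Big)^2\le C(2^{3/2}\rho^2)^\ell\sup_{n\ge\ell}\langle g,\phi_n\rangle^2\to0.$$

(2) We may assume $\rho>0$. The coefficients $\alpha_n$ vanish for even $n$. For odd $n$,
$$\alpha_n=\rho^n\sqrt{2/(\pi n)}\,\phi_{n-1}(0)\sim c(-1)^{(n-1)/2}\rho^nn^{-3/4}.$$
Let $N$ be the least odd integer with $N\ge\ell$, and put $A_n=\alpha_nD_n$. Then
$$A_N^2\asymp\ell^{-2}(2\rho^2)^\ell,\qquad \frac{A_{N+2i}}{A_N}\to(-2\rho^2)^i,\qquad \Big|\frac{A_{N+2i}}{A_N}\Big|\le C(1+|i|)|2\rho^2|^i.$$
The limit holds for fixed $i$, and the bound holds whenever $N+2i\ge1$.

The function $r_\ell^2$ is even. For even $j<\ell$, write
$$\langle r_\ell^2,\phi_j\rangle=D_jA_N^2\,\Gamma_{\ell j}(\rho).$$
We claim that $\Gamma_{\ell j}=O(\ell^4)$, that $\Gamma_{\ell j}=O(1)$ for $j\ge\ell/2$, and that
$$\Gamma_{\ell j}\to\vartheta_\infty(1+2\rho^2)^{-2}\quad\text{when }\ell\to\infty\text{ with }\ell-j\text{ bounded}.\tag{12}$$

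If $2\rho^2<1$, expand $r_\ell=\sum_{i\ge0}\alpha_{N+2i}\phi_{N+2i}$. The claim follows from (11) and dominated convergence.

If $2\rho^2\ge1$, use instead
$$r_\ell^2=f_\ell^2+Z(Z-2f_\ell).$$
The last term is bounded in $L^2(\nu)$, because $Z$ is bounded. It contributes $O(\ell^2/D_j)$ to $\Gamma_{\ell j}$. Expanding $f_\ell$ over the indices $N+2i$ with $i<0$ gives the bound $O(\ell^4)$. When $2\rho^2>1$ it gives the whole claim, since $\sum_{i<0}(-2\rho^2)^i=-(1+2\rho^2)^{-1}$.

For $2\rho^2=1$, let $\rho$ vary in a small complex disc about $2^{-1/2}$. The function $Z(x)=\operatorname{erf}(\rho x/\sqrt{2-2\rho^2})$ remains uniformly bounded on $\mathbb R$, and $\Gamma_{\ell j}$ is analytic in $\rho$. For $j\ge\ell/2$, the two expansions give
$$|\Gamma_{\ell j}(\rho)|\le C\big|1-|2\rho^2|\big|^{-4}.$$
The logarithm of this bound is integrable over the disc. Since $\log|\Gamma_{\ell j}|$ is subharmonic, the family is uniformly bounded on a smaller disc. Vitali's theorem extends (12) to the center, which proves the claim.

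Finally, for even $j$ and locally uniformly in $x$ [12, §8.22],
$$\phi_j(x)=c(-1)^{j/2}j^{-1/4}\big(e^{x^2/4}\cos(\sqrt j\,x)+o(1)\big).$$
Let $j_0$ be the largest even integer below $\ell$. In $b_\ell=A_N^2\sum_jD_j\Gamma_{\ell j}\phi_j$, the terms with $j<\ell/2$ have total norm $O(A_N^2\ell^42^{\ell/4})$ and are negligible. Apply dominated convergence to the remaining terms, noting that $\sum_{i\ge0}(-1/2)^i\ne0$. This gives, in measure,
$$b_\ell(x)=\pm c\,A_N^2\,2^{j_0/2}j_0^{-1/2}\big(e^{x^2/4}\cos(\sqrt{j_0}\,x)+o(1)\big).$$
So $b_\ell$ has order $\ell^{-5/2}(2^{3/2}\rho^2)^\ell$ in measure, and (1) completes the proof. ∎

## 6. Conclusions

The consistency of KAF forecasts does not carry over to their error bars. A truncated Gaussian eigenfunction expansion can be very inaccurate at rarely visited covariate values while being accurate in mean square. Squaring amplifies that error, and the second projection spreads it across the range of the covariate. Theorem 6 gives the exact condition under which the effect disappears, for densities of Jacobi type and regression functions smooth near the thin endpoints. Theorem 9 shows that, for Morse observables, the smoothness required grows linearly with the dimension of the hidden state. Clipping the forecast removes the problem.

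We have not treated vector covariates, variable-bandwidth kernels, or bandwidths that shrink with the sample size. In particular, our results do not decide the limiting behavior of the Lorenz 63 experiments in [3]. We also do not know whether six is the smallest dimension in which trigonometric polynomial observables can fail.

## Appendix A. Technical results

### A.1. Proof of Lemma 2

The ratios $t_n=p_{n+1}(1)/p_n(1)$ are positive and satisfy $a_{n+1}t_n+a_n/t_{n-1}=1-a_n'$. They are therefore bounded above and away from zero, and $t_n+1/t_{n-1}\to2$. Their upper and lower limits both solve $t=2-1/t$, so $t_n\to1$.

For the second assertion we use Korous's argument [12, §7.1]. Write $w=Hw_0$, where $w_0$ is the Jacobi measure with exponents $\gamma_\pm$ and $H=m^2h$. Let $\pi_n$ be the orthonormal polynomials of $w_0$. Since $p_n$ is $w$-orthogonal to lower degrees,
$$p_n(x)=\pi_n(x)\int p_n\pi_n\,dw_0+\int\sum_{j<n}\pi_j(x)\pi_j(y)\,\frac{H(x)-H(y)}{H(x)}\,p_n(y)\,dw_0(y).$$
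For $x$ near $1$, the quotient $(H(x)-H(y))/(x-y)$ and its $x$-derivative are bounded uniformly in $y$. The Christoffel–Darboux formula and the Cauchy–Schwarz inequality then give $p_n=g_n\pi_n+\tilde g_n\pi_{n-1}$, where $g_n$ and $\tilde g_n$ are uniformly bounded and uniformly Lipschitz near $1$.

The classical Mehler–Heine formula [12, §8.1] states that $\pi_n(1-\xi^2/(2n^2))/\pi_n(1)\to\mathcal J(\xi)$ locally uniformly. Since $\pi_n(1)\asymp n^{\gamma+1/2}$, the assertion follows. ∎

### A.2. Proof of Lemma 3

*Comparison with a diagonal operator.* Let $\mathcal H$ be the operator on $L^2(\nu)$ with kernel $m(x)m(y)e^{\kappa xy}$, and put $d_n^2=(\kappa/4)^n/n!$. We first show that
$$\langle g,\mathcal Hg\rangle\asymp\sum_nd_n^2\langle g,e_n\rangle^2.\tag{13}$$
Expanding the exponential gives $\langle g,\mathcal Hg\rangle=\sup_f\langle g,mf\rangle^2/\|f\|_*^2$. The supremum is over nonzero real polynomials, and
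$$\|f\|_*^2=\frac\kappa\pi\int_{\mathbb C}|f(z)|^2e^{-\kappa|z|^2}dA(z).$$

Put $z=(\zeta+\zeta^{-1})/2$ and write $f$ in the Chebyshev basis, $f=\sum f_n(\zeta^n+\zeta^{-n})/2$. By the maximum principle and the mean value inequality, the integral is comparable to its part over $|\zeta|\ge2$. There, $|z|^2=|\zeta|^2/4+O(1)$ and $|dz/d\zeta|\asymp1$. Integration in polar coordinates gives $\|f\|_*^2\asymp\sum f_n^2/d_n^2$.

The changes of basis between Chebyshev polynomials and the $p_n$ are triangular, with $(n,j)$ entries $O(2^{n-j})$. In one direction this follows from the boundedness of Chebyshev polynomials. In the other it follows from (a) and Cauchy's estimate. Since $d_n/d_j\le C^{n-j}/\sqrt{(n-j)!}$ for $n\ge j$, both changes of basis are bounded in the weighted norm. Thus
$$\|f\|_*^2\asymp\sum_n\langle mf,e_n\rangle^2/d_n^2,$$
and (13) follows by duality.

*Eigenvectors.* The next estimate is of a kind familiar for graded matrices [20]. Modify finitely many $d_n$ to make the sequence decreasing. Let $(\lambda_n,\phi_n)$ be the eigenpairs of $\mathcal H$. By (13) and the min–max principle, $\lambda_n\asymp d_n^2$. Testing (13) on $e_j$ and on $\phi_n$ gives
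$$\lambda_n\langle\phi_n,e_j\rangle^2\le Cd_j^2,\qquad d_j^2\langle\phi_n,e_j\rangle^2\le C\lambda_n.$$
Hence $|\langle\phi_n,e_j\rangle|\le C\min(d_j/d_n,d_n/d_j)$. Since $d_{n+1}/d_n\le C(n+1)^{-1/2}$, this proves (2) for $j\ne n$. The case $j=n$ follows from $\|\phi_n\|=1$.

For the kernel $k$ we have $G=\mathcal H$. For $\tilde k$ we have $G=\mathcal H(u^2/\tilde u)\mathcal H$, so $c\mathcal H^2\le G\le C\mathcal H^2$. The same argument then compares the eigenpairs of $G$ with those of $\mathcal H^2$. Composing the two estimates gives (2) and the eigenvalue bound.

*Projections.* If $i\ge\ell$ or $j\ge\ell$, the matrix entry in (3) equals $\sum_{n<\ell}\langle\phi_n,e_i\rangle\langle\phi_n,e_j\rangle$. If $i,j<\ell$, it equals the negative of the same sum over $n\ge\ell$. In each term, at least one factor has its two indices on opposite sides of the cutoff. Apply (2) with $K^3$ to that factor and with $K$ to the other. Summing over $n$ gives (3). ∎
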